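# THE WIDTH OF THE EMPIRICAL LIKELIHOOD BAND IN COSINE SERIES REGRESSION: A THRESHOLD AND AN EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the width of the confidence band obtained by projecting the empirical likelihood (EL) region $\{-2\log\Re\le D\}$ for a cosine series of degree $N$, fitted to $n$ observations whose design density $f$ is continuous and positive. Suppose that the response is bounded, its conditional variance is bounded below, the regression function has Sobolev smoothness above $1/2$, $N\to\infty$ and $N\log n=o(n)$. Then the band shrinks if and only if $ND=o(n)$. Suppose instead that the response has finite variance and a bounded conditional density, that $ND/n\gg\log^2n$, $\limsup N/n<\min f$ and $n^c\le D=O(n)$. Then the logarithm of the width at an interior point $x$ is asymptotic to $\{(D/2)\operatorname{artanh}(N/(nf(x)))\}^{1/2}$. For uniform design, the usual radius $D\sim N$ and $\sqrt n\log n\ll N\ll n$, the width is thus $\exp\{(1+o(1))N/\sqrt{2n}\}$. The proof rests on an asymptotically sharp inequality for logarithmic sums of a polynomial over the design points. Under the first set of conditions, a lower bound on the weights removes the explosion.

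*Key words and phrases:* Confidence band, empirical likelihood, logarithmic sum, nonparametric regression, phase transition.

## 1. Introduction

An empirical likelihood (EL) confidence region takes its shape from the data. In regression it consists of the weighted least squares fits whose weights are sufficiently likely (Owen (1991, 2001)). Zhu, Lin and Chen (2010) applied this construction to the first $N+1$ terms of a series expansion, with cosines in their examples, and projected the region to obtain a global band. They treat the bound $D$ on the log-likelihood ratio as the radius of the region. Their justification is a quadratic approximation, for $N=O(n^\delta)$ with $\delta<1/3$. Adaptation to a Sobolev ellipsoid of smoothness $\beta$, however, calls for $N\asymp n^{2/(4\beta+1)}$, which may be much larger. This raises the question of how wide the band actually is, for a given radius and number of terms.

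Work on EL in growing dimension has concentrated on the statistic at the true parameter. Normal limits were obtained for dimension $o(n^{1/3})$ by Hjort, McKeague and Van Keilegom (2009), for dimension close to $n^{1/2}$ by Chen, Peng and Qin (2009), and for dimension $o\{(n/\log n)^{2/3}\}$, with sub-Gaussian estimating functions, by Shen and Xu (2026). Such theorems control coverage, but do not say which other functions the region contains. Varron and Van Keilegom (2011) found widths of EL bands for kernel smoothers, where each point has its own scalar estimating equation. The effect on least squares of deleting observations has been studied by Broderick, Giordano and Meager (2020) and Azar, Feldman and Nadler (2025). We know of no earlier determination of the size of an EL regression region outside the range of the quadratic approximation.

We show that, under the conditions of Section 2, the width is governed by $H=(ND/n)^{1/2}$. When $H\to0$, the whole region is asymptotically the sandwich ellipsoid and the width is of order $H$. For $D\sim N$ this covers all $N=o(n^{1/2})$, and that range cannot be enlarged. When $H\gg\log n$, the width is exponential in $H$. We find the exact constant in the exponent, also for $N$ proportional to $n$, and it depends on neither the regression function nor the error distribution. The failure is due to EL itself, since unweighted least squares is stable as long as $N\log n=o(n)$ (Cohen, Davenport and Leviatan (2013)).

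The main step is to find how large a polynomial can be, given a bound on a sum of logarithms of its sampled values. Sums of this kind were introduced by Koosis (1966), and studied by Pedersen (1998) and Koosis and Pedersen (1999). They proved that smallness of a weighted logarithmic sum yields a normal family. We need a sharp constant, for a large sum over random nodes. Our extremal polynomials place zeros exactly at the nodes, a mechanism familiar from discrete orthogonal polynomials (Rakhmanov (1996), Dragnev and Saff (1997)).

Section 2 defines the band and lists the conditions. Section 3 gives its width. Section 4 treats the choice of radius, a repair, and the consequences for adaptation. All proofs are in Section 5.

## 2. Model and the EL-based Band

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. observations from
$$Y=r(X)+\varepsilon,\qquad X\in[0,1],\quad E(\varepsilon|X)=0 .$$
Put $P_N(x)=(1,\sqrt2\cos\pi x,\ldots,\sqrt2\cos\pi Nx)'$, and let $\mathcal P_N$ be the span of its components. We write $g_i=g(X_i)$, and $\|\cdot\|_2$ for the norm of $L_2[0,1]$. For $g\in\mathcal P_N$, the EL ratio and its logarithmic version are
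$$\Re(g)=\sup\Big\{\prod_{i=1}^n nw_i: w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iP_N(X_i)(Y_i-g_i)=0\Big\},\qquad \ell(g)=-2\log\Re(g).$$
The region of radius $D$, and the width of its band at $x$, are
$$\hat C_D=\{g\in\mathcal P_N:\ell(g)\le D\},\qquad W(x)=\sup_{g\in\hat C_D}g(x)-\inf_{g\in\hat C_D}g(x).$$
The normal calibration uses $D=N+O(\sqrt N)$. The extended ratio of Zhu, Lin and Chen (2010) adds to $\ell$ a penalty on the coefficients beyond $N$, and reduces to $\ell$ when these vanish.

Let $\hat r_v$ be the least squares fit in $\mathcal P_N$ with weights $v_i>0$, let $\hat r$ be the unweighted fit, and let $\phi(v)=v-1-\log v$. Rescaling $v$ does not change $\hat r_v$, and $\sum\phi(v_i)$ is smallest when $\sum v_i=n$. Hence
$$\ell(g)=\inf\Big\{2\sum_i\phi(v_i):\hat r_v=g\Big\}.\tag{2.1}$$

Throughout, $H=(ND/n)^{1/2}$. Each result uses some of the following conditions.

**(C1)** $X$ has a continuous, strictly positive density $f$ on $[0,1]$.

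**(C2)** $Y$ is bounded, and $\operatorname{Var}(Y|X=x)$ is bounded away from zero. Further, $r(x)=\sum_{j\ge0}\theta_j\cos\pi jx$ with $\sum j^{2\beta}\theta_j^2<\infty$ for some $\beta>1/2$.

**(C3)** $EY^2<\infty$, and $Y$ has a conditional density given $X=x$ that is bounded uniformly in $x$.

**(C4)** $N$ and $D$ are nonrandom, $\limsup N/n<\min f$, $H/\log n\to\infty$, and $n^c\le D\le n/c$ for some $c>0$.

## 3. Width of the Band

### 3.1. Below the threshold

Let $e_i=Y_i-\hat r(X_i)$, $\Phi=\sum P_N(X_i)P_N'(X_i)$ and $\Psi=\sum e_i^2P_N(X_i)P_N'(X_i)$. The sandwich ellipsoid and the sandwich variance are
$$\hat E_D=\{\hat r+P_N'\vartheta:\vartheta'\Phi\Psi^{-1}\Phi\vartheta\le D\},\qquad \hat\nu(x)=P_N'(x)\Phi^{-1}\Psi\Phi^{-1}P_N(x).$$

**Theorem 3.1.** *Assume* (C1), (C2), *$N\to\infty$ and $N\log n=o(n)$. There are constants $h_0,C>0$ such that, with probability tending to one, for all $x$ and all $D>0$ with $H\le h_0$,*
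$$\hat E_{(1-CH)D}\subset\hat C_D\subset\hat E_{(1+CH)D},\qquad \Big|\frac{W(x)}{2\sqrt{D\hat\nu(x)}}-1\Big|\le CH,\qquad \frac1C\le\frac{n\hat\nu(x)}N\le C.$$
*Consequently, for nonrandom $D$, $\sup_xW(x)\to0$ in probability if $ND=o(n)$. Otherwise there is no $x$ at which $W(x)\to0$ in probability.*

### 3.2. Above the threshold

Let $m(x)=1$ for $0<x<1$ and $m(0)=m(1)=2$. Define
$$\Gamma(x)=\Big\{\frac{m(x)D}{4}\log\frac{nf(x)+N}{nf(x)-N}\Big\}^{1/2}=\Big\{\frac{m(x)D}{2}\operatorname{artanh}\frac{N}{nf(x)}\Big\}^{1/2}.$$
Under (C1) and (C4), $\Gamma(x)\asymp H$ uniformly in $x$.

The constant comes from a variational problem on the line. Let $\Lambda$ be the Fourier multiplier $|\xi|$, so that
$$\Lambda u(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(s)-u(t)}{(s-t)^2}\,dt,\qquad \mathcal E(u):=\frac1{2\pi}\iint\frac{(u(s)-u(t))^2}{(s-t)^2}\,ds\,dt=\int u\Lambda u .$$
For $0\le\kappa<1$, put
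$$I_\kappa(u)=(1-\kappa)\int u+\frac\kappa\pi\mathcal E(u),\qquad A(\kappa)=\frac1\kappa\log\frac{1+\kappa}{1-\kappa},\qquad A(0)=2 .$$

**Lemma 3.1.** *If $u\ge0$ is integrable, belongs to the Sobolev space of order two, and satisfies $\Lambda u\le\pi$, then*
$$u(0)^2\le A(\kappa)I_\kappa(u).$$
*For $L>0$, the function*
$$u_*(s)=\frac\pi2\int_{-1}^1\Big(\frac{L^2}{(1+\kappa t)^2}-s^2\Big)_+^{1/2}dt$$
*has $u_*(0)=\pi LA(\kappa)/2$ and $I_\kappa(u_*)=\pi^2L^2A(\kappa)/4$, so it gives equality. If $\kappa>0$, then $\rho_*=1-\Lambda u_*/\pi$ satisfies $0\le\rho_*\le\kappa^{-1/2}$.*

The case $\kappa=0$ is a form of a known inequality between the height and the capacity of a comb domain; see Kargaev and Korotyaev (1995). Informally, $u$ is the rescaled logarithm of a polynomial, and $1-\Lambda u/\pi$ is the density of its zeros. An observation must be downweighted where the polynomial is large, unless it sits at a zero. Counting the remaining observations produces $I_\kappa$.

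To make this precise, let
$$J(p)=2\sum_{i=1}^n\log(1+p_i^2),\qquad V(x)=\sup\{\log|p(x)|:p\in\mathcal P_N,\ J(p)\le D\}.$$

**Lemma 3.2.** *Under* (C1) *and* (C4)*, $V(x)/\Gamma(x)\to1$ in probability for each fixed $x\in[0,1]$, and $\sup_xV(x)/\max_x\Gamma(x)\to1$ in probability.*

Our main result follows.

**Theorem 3.2.** *Under* (C1), (C3) *and* (C4)*, for each fixed $x\in[0,1]$,*
$$\frac{\log W(x)}{\Gamma(x)}\to1,\qquad \frac{\log\operatorname{diam}(\hat C_D)}{\max_t\Gamma(t)}\to1\qquad\text{in probability.}$$
*The diameter may be taken in either the uniform norm or the $L_2$ norm.*

**Example 3.1.** Let the design be uniform, let $D\sim N$, and assume (C2) and (C3). If $N\to\infty$ and $N=o(\sqrt n)$, the width is of order $N/\sqrt n$. If $\sqrt n\log n\ll N\ll n$, then
$$W(x)=\exp\Big\{(1+o_p(1))\frac N{\sqrt{2n}}\Big\}\quad(0<x<1),\qquad \operatorname{diam}(\hat C_D)=\exp\Big\{(1+o_p(1))\frac N{\sqrt n}\Big\}.$$
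The weights constructed in the proof differ from one only in a window of length of order $n^{-1/2}$ around $x$.

When $H$ is bounded away from zero and is $O(\log n)$, Theorem 3.1 shows that the band does not shrink. We do not determine its precise width in that range.

## 4. Calibration and a Repair

Let $r_N$ be the projection of $r$ on $\mathcal P_N$ in $L_2(f)$, which is the target of the estimating equations. Define $\ell^\flat$ in the same way as $\ell$, but with the extra restriction $nw_i\ge1/2$ for all $i$.

**Theorem 4.1.** *Assume* (C1), (C2) *and $N\to\infty$.*

(i) *If $N\log n=o(n)$, there is a constant $C$ such that, with probability tending to one, for all $D$ and all $g\in\mathcal P_N$ with $\ell^\flat(g)\le D$,*
$$\|g-\hat r\|_2\le C\sqrt{D/n},\qquad\|g-\hat r\|_\infty\le CH.$$

(ii) *If $N^3\log^2n=o(n^2)$, then $\ell(r_N)=N(1+o_p(1))$ and $0\le\ell^\flat(r_N)-\ell(r_N)=o_p(\sqrt N)$.*

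In the range of (ii), the explosion therefore cannot be avoided by a smaller radius: a nonrandom radius whose coverage stays away from zero has $\liminf D/N\ge1$. Restricting the weights restores the $L_2$ size of the ellipsoid. It changes the statistic at the target by less than the scale $\sqrt N$ of the normal calibration.

**Example 4.1.** Assume (C1)–(C3), and take the adaptive cut-off $N\asymp n^{2/(4\beta+1)}$, to which Theorem 4.1 applies. If $\beta>3/4$, the radius $D=2N$ gives a shrinking band that covers $r_N$ with probability tending to one. Now let $1/2<\beta<3/4$, and take any nonrandom radius whose coverage stays away from zero. Theorem 3.2, applied with the smaller radius $N/2$, gives at each fixed $x$
$$W(x)\ge\exp\{cn^{(3-4\beta)/(8\beta+2)}\}$$
with probability tending to one, for some $c>0$.

This does not contradict Zhu, Lin and Chen (2010), who assume $\delta<1/3$ and intersect the region with the parameter space. It shows that their ellipsoidal description of the EL region cannot be extended to this cut-off for $1/2<\beta<3/4$.

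## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We repeatedly use
$$\log(1+t)\le\phi(v)+vt\qquad(t>-1,\ v>0),\tag{5.1}$$
which is $\log a\le a-1$ with $a=v(1+t)$. We also use $\|h\|_\infty^2\le(2N+1)\|h\|_2^2$ for $h\in\mathcal P_N$.

**Proof of Lemma 3.1.** Fix $L>0$. For $a>0$ let
$$S_a(s)=(L^2/a^2-s^2)_+^{1/2},\qquad G_a(s)=a-(a^2-L^2/s^2)_+^{1/2},\qquad T_a=\int_a^\infty S_b\,db .$$
The bounded harmonic extension of $S_a$ to the upper half-plane is $\operatorname{Re}\sqrt{L^2/a^2-z^2}-\operatorname{Im}z$. Taking its normal derivative gives $\Lambda S_a=\partial_aG_a$, which equals $1$ on $|s|<L/a$.

Next, $G_a(s)=aG_1(as)$, $0\le G_a\le a$ and $\int G_a=\pi L$. Thus $G_b/(\pi L)$ is an approximate identity as $b\to\infty$. Integrating the identity $\int u\,\partial_bG_b=\int S_b\Lambda u$ over $b>a$ gives
$$\pi Lu(0)=\int G_au+\int T_a\Lambda u .$$
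Take $a=1-\kappa$, and note that $T_{1-\kappa}=T_{1+\kappa}+(2\kappa/\pi)u_*$. Use $u\ge0$, $\Lambda u\le\pi$ and $2\int u_*\Lambda u\le\mathcal E(u)+\mathcal E(u_*)$. This yields
$$\pi Lu(0)\le I_\kappa(u)+\pi\int T_{1+\kappa}+\frac\kappa\pi\mathcal E(u_*).\tag{5.2}$$

From $\int S_a=\pi L^2/(2a^2)$ and $\int S_a\Lambda S_b=\pi L^2/(2\max(a,b)^2)$ we find
$$\pi\int T_{1+\kappa}=(1-\kappa)\int u_*=\frac{\pi^2L^2}{2(1+\kappa)},\qquad \frac\kappa\pi\mathcal E(u_*)=\frac{\pi^2L^2}4\Big(A(\kappa)-\frac2{1+\kappa}\Big).$$
So the last two terms of (5.2) add up to $I_\kappa(u_*)=\pi^2L^2A(\kappa)/4$. Optimizing over $L$ proves the inequality. The value of $u_*(0)$ is immediate. Finally,
$$2\kappa\rho_*(s)=\big((1+\kappa)^2-L^2/s^2\big)_+^{1/2}-\big((1-\kappa)^2-L^2/s^2\big)_+^{1/2}\in[0,2\sqrt\kappa].\qquad\square$$

**Proof of Lemma 3.2.** Put $\omega=H/N$, $M=n\omega$ and $\tau_n=N/n$. Then $HM=D$ and $H/M=\tau_n$. By (C4), $\omega\to0$ and $M$ grows at least like a power of $n$.

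By Bernstein's inequality and a union bound over a grid, with probability tending to one,
$$\Big|\#\{i:X_i\in B\}-n\int_Bf\Big|\le C\big(\sqrt{n|B|\log n}+\log n\big)\quad\text{for all intervals }B\subset[0,1].\tag{5.3}$$
Also with probability tending to one, the $X_i$ are at distance at least $n^{-3}$ from one another, from $0$ and $1$, and from any one fixed point. We argue deterministically along an arbitrary sequence of such designs. Passing to subsequences, we assume $\tau_n\to\tau<\min f$.

*Upper bound.* Let $x_n\to x$, let $p=p^{(n)}$ satisfy $J(p)\le D$, and put $U=\frac12\log(1+p^2)$. We claim that
$$U(x_n)\le(1+o(1))\Gamma(x).\tag{5.4}$$
By compactness of $[0,1]$, this gives both upper bounds in the lemma.

It suffices to prove (5.4) when $\max U\le C_0H$, for an arbitrary constant $C_0$. Indeed, choose $C_0$ with $2\max\Gamma\le C_0H$. If $\max U>C_0H$ infinitely often, shrink $p$ by a constant factor until equality holds. This decreases $J(p)$, and (5.4) at a convergent sequence of maximizers gives a contradiction. By a small perturbation, replacing $D$ by $D+1$, we may also assume that $p$ has degree exactly $N$.

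*Step 1. Rescaling.* By the Fejér–Riesz theorem, $1+p(s)^2=|q(e^{i\pi s})|^2$, where $q$ is a polynomial of degree $2N$ with no zeros in the closed unit disc. Define
$$u_y(s)=H^{-1}\log\big|q\big(e^{i\pi(x_n+\omega(s+iy))}\big)\big|,\qquad y\ge0 .$$
This is harmonic in $s+iy$ and takes values in $[0,C_0]$. So $u_y=K_y*u_0$, where $K_y(s)=y/\{\pi(s^2+y^2)\}$, and $\partial_yu_y=-\Lambda u_y$.

Let $\xi_j-i\eta_j$, with $\eta_j>0$, be all the zeros of $z\mapsto q(e^{i\pi(x_n+\omega z)})$, counted with multiplicity. Logarithmic differentiation gives
$$\rho_y:=1-\frac{\Lambda u_y}\pi=\frac1H\sum_jK_{y+\eta_j}(\cdot-\xi_j)\ge0 .\tag{5.5}$$
Hence $u_y+\pi y$ increases with $y$, and
$$u_0=u_y+\pi y-\frac1H\sum_jk_j,\qquad k_j(s)=\pi\int_0^yK_{t+\eta_j}(s-\xi_j)\,dt=\frac12\log\frac{(s-\xi_j)^2+(y+\eta_j)^2}{(s-\xi_j)^2+\eta_j^2}.$$

Fix $0<y<1$ and $R\ge1$, and put $\chi(s)=(1+s^2/R^2)^{-1}$. Constants below do not depend on $n$, $y$ or $R$, and $o(1)$ refers to $n\to\infty$. We have $|\Lambda\chi|\le\chi/R$ and $\chi(s+t)\ge e^{-|t|}\chi(s)$. It follows that
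$$K_t*\chi\ge c\chi\quad(0<t\le2),\qquad \int\chi\rho_t=\pi R-\frac1\pi\int u_t\Lambda\chi\le CR\quad(t>0).\tag{5.6}$$

Let $\mathcal S=\{(\pm X_i+2k-x_n)/\omega:i\le n,\ k\in\mathbb Z\}$. For each $i$, at most $m(x)$ of the points $\pm X_i+2k$ lie within a certain fixed distance of $x_n$. The others contribute $O(R^2\omega^2)$ to the sum of $\chi$. Since $U$ is even, has period $2$, and satisfies $\sum U(X_i)=J(p)/4$,
$$\frac1M\sum_{s\in\mathcal S}\chi(s)u_0(s)\le\frac{m(x)}4+o(1).\tag{5.7}$$

*Step 2. From the sum to an integral.* For each $j$ with $\eta_j\le y$, mark a point of $\mathcal S$ nearest to $\xi_j$. Since $u_0\ge0$, we may discard the marked points in (5.7). Its left side is therefore at least $Z_1-Z_2-Z_3$, where
$$Z_1=\frac1M\sum_{\mathcal S}\chi u_y,\qquad Z_2=\frac1M\sum_{\rm marked}\chi u_y,\qquad Z_3=\frac1{MH}\sum_j\sum_{\rm unmarked}\chi k_j .$$
As $u_y$ is bounded and has Lipschitz constant $C/y$, (5.3) gives $Z_1=f(x)\int\chi u_y+o(1)$.

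For $Z_2$, put $\epsilon=(\log n)/M\to0$. By (5.3), the point marked for $j$ is within $C\epsilon$ of $\xi_j$. Replacing it by $\xi_j$ changes $\chi u_y$ by $o(1)\chi(\xi_j)$. For $0<t\le2y$, the bound $1-e^{-|s|}\le|s|^{1/2}$ gives
$$K_t*(\chi u_y)(\xi)\ge\chi(\xi)\{u_{y+t}(\xi)-C\sqrt t\}\ge\chi(\xi)\{u_y(\xi)-C\sqrt y\}.$$
Apply this with $t=y+\eta_j$ and $\xi=\xi_j$, and sum over $j$. By (5.5) and (5.6), $\sum_{\eta_j\le y}\chi(\xi_j)\le CHR$. Therefore
$$Z_2\le\tau_n\int\chi u_y\rho_y+CR\sqrt y+o(1).$$

For $Z_3$, we show that for large $n$ and every $j$,
$$\sum_{\rm unmarked}\chi k_j\le CM\int\chi k_j .\tag{5.8}$$
Partition the line into cells of length $\epsilon$, with $\xi_j$ as an endpoint. Each cell contains at most $CM\epsilon$ points of $\mathcal S$. The function $k_j$ decreases with $|s-\xi_j|$. On a cell not adjacent to $\xi_j$, it is therefore at most its mean over the neighbouring cell closer to $\xi_j$. This accounts for all but the two adjacent cells.

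If $\eta_j>y$, then $k_j$ varies by a factor of at most $2$ on those two cells, which suffices. If $\eta_j\le y$, every unmarked point is at distance at least $n^{-3}$ from $\xi_j$, so $k_j\le C\log n$ at such points. The two cells then contribute at most $C\chi(\xi_j)\log^2n$, whereas $M\int\chi k_j\ge cMy\chi(\xi_j)$ by (5.6). This proves (5.8). Summing over $j$ gives
$$Z_3\le C\int_0^y\!\int\chi\rho_t\,dt\le CRy.$$

Combining these estimates with (5.7),
$$(f(x)-\tau_n)\int\chi u_y+\frac{\tau_n}\pi\int\chi u_y\Lambda u_y\le\frac{m(x)}4+CR\sqrt y+o(1).\tag{5.9}$$

*Step 3. Passage to the limit.* The integral formula for $\Lambda$ gives
$$2u_y(s)\Lambda u_y(s)-\Lambda(u_y^2)(s)=\frac1\pi\int\frac{(u_y(s)-u_y(t))^2}{(s-t)^2}\,dt.$$
Also $|\int\chi\Lambda(u_y^2)|=|\int u_y^2\Lambda\chi|\le(C_0/R)\int\chi u_y$. Thus the left side of (5.9) is at least
$$\Big(f(x)-\tau_n-\frac CR\Big)\int\chi u_y+\frac{\tau_n}{2\pi^2}\iint\chi(s)\frac{(u_y(s)-u_y(t))^2}{(s-t)^2}\,ds\,dt .$$
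For large $R$ both terms are nonnegative.

Along a subsequence, the harmonic functions converge locally uniformly in $y>0$. The limit is bounded, so it has the form $K_y*u$, where $u\ge0$ is its almost everywhere boundary value. Apply Fatou's lemma as $n\to\infty$, then as $y\to0$, then as $R\to\infty$. With $\kappa=\tau/f(x)$, we obtain $I_\kappa(u)\le m(x)/(4f(x))$. The energy term is absent if $\tau=0$.

Convolution with $K_y$ does not increase $I_\kappa$, and $\Lambda(K_y*u)\le\pi$ by (5.5). So Lemma 3.1 applies to $K_y*u$. Since $U(x_n)/H=u_0(0)\le u_y(0)+\pi y$,
$$\limsup\frac{U(x_n)}H\le\Big\{\frac{A(\kappa)m(x)}{4f(x)}\Big\}^{1/2}+\pi y=\lim\frac{\Gamma(x)}H+\pi y .$$
Letting $y\to0$ proves (5.4).

*Lower bound.* Fix $x$ and $0<\gamma<1$. Now let $\kappa=N/(nf(x))$, and choose $L$ so that $I_\kappa(u_*)=\gamma^2m(x)/(4f(x))$. Then $L\asymp1$ and $Hu_*(0)=\gamma\Gamma(x)$. Along our subsequence, $u_*$ converges uniformly to a nonzero continuous function of compact support.

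Summing over the distinct points $a$ of the form $\pm x+2k$, define
$$U_*(s)=H\sum_au_*\Big(\frac{s-a}\omega\Big),\qquad\mu=N-\frac{\Lambda U_*}\pi .$$
Off the support of $u_*$ we have $-C/s^2\le\Lambda u_*(s)\le0$. Hence, on $[0,1]$,
$$0\le\mu(s)=N\Big\{\rho_*\Big(\frac{s-x}\omega\Big)+O(\omega^2)\Big\}\le(1+o(1))\sqrt\kappa\,nf(x),\qquad\int_0^1\mu=N.$$
Comparing Fourier coefficients in $\log|2\cos\pi s-2\cos\pi t|=-2\sum_{k\ge1}k^{-1}\cos\pi ks\cos\pi kt$ shows that
$$\int_0^1\log|\cos\pi s-\cos\pi t|\,\mu(t)\,dt=U_*(s)+\text{constant}.\tag{5.10}$$

Take the $N$ points at which $\int_0^s\mu$ equals $1/2,3/2,\ldots,N-1/2$. The support of $U_*$ in $[0,1]$ is an interval of length of order $\omega$. Divide it into blocks with lengths between $C_1(\log n)/n$ and $2C_1(\log n)/n$. Since $\limsup\kappa<1$, (5.3) shows that for large $C_1$ each block contains more design points than chosen points. Move the chosen points in each block to distinct design points of that block, and call the resulting $N$ points $z_1,\ldots,z_N$.

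Their counting function differs from $\int_0^s\mu$ by at most $\Delta=C(1+\sqrt\kappa\log n)$. By (C4), $\Delta\log n=o(H)$. Integration by parts gives, for any $k$ of bounded variation,
$$\Big|\sum_jk(z_j)-\int_0^1k\mu\Big|\le\Delta\cdot\text{(total variation of }k).\tag{5.11}$$

Apply (5.11) to $k(t)=\log\max(|\cos\pi s-\cos\pi t|,n^{-6})$, which has variation $O(\log n)$. Since $|\cos\pi s-\cos\pi t|\ge2(s-t)^2$ on $[0,1]^2$, the truncation changes the integral in (5.10) by $O(1)$. For $s=x$ it does not affect any $k(z_j)$. So a constant multiple $p$ of $\prod_j(\cos\pi s-\cos\pi z_j)$ satisfies
$$\sup_s\{\log|p(s)|-U_*(s)\}\le o(H),\qquad\log|p(x)|\ge\gamma\Gamma(x)-o(H).$$

Put $t_i=0$ if $X_i$ is one of the $z_j$, and $t_i=U_*(X_i)$ otherwise. Let $v_i=e^{-2t_i}$. Every $z_j$ with $U_*(z_j)>0$ is a design point. Hence (5.3) and (5.11) give, for each Lipschitz $\psi$ with $\psi(0)=0$,
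$$\frac1M\sum_i\psi(t_i/H)=\frac{f(x)}{m(x)}\int\psi(u_*)(1-\kappa\rho_*)+o(1).\tag{5.12}$$
For $\psi(t)=t$ the integral is $I_\kappa(u_*)$, so
$$2\sum\phi(v_i)\le4\sum t_i=(\gamma^2+o(1))D .\tag{5.13}$$

Let $g\in\mathcal P_N$ maximize $g(x)$ subject to $\sum v_ig_i^2=1$. Since $\sum v_ip_i^2\le ne^{o(H)}=e^{o(H)}$,
$$\log g(x)\ge\gamma\Gamma(x)-o(H).\tag{5.14}$$
By (5.1) and (5.13), $J(g)\le D$ for large $n$. Letting $\gamma\to1$ gives the pointwise lower bound. The lower bound for the supremum follows, because $\max\Gamma$ is attained at $0$, at $1$, or at a fixed minimizer of $f$. $\square$

**Proof of Theorem 3.2.** Let $\hat r_v\in\hat C_D$, with $\sum v_i=n$ and $2\sum\phi(v_i)\le D$. Then $\sum v_i\hat r_v(X_i)^2\le\sum v_iY_i^2\le n\max Y_i^2$. Since $EY^2<\infty$, the last quantity is at most $n^2$ with probability tending to one. By (5.1), $J(\hat r_v/n)\le D+2$. Lemma 3.2 and $\log n=o(H)$ give the upper bounds.

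For the lower bound, take $v$ and $g$ as in (5.13) and (5.14). They depend only on the design, and $\hat r_v\in\hat C_D$ by (2.1). The function $g(x)g(\cdot)$ reproduces evaluation at $x$ in the weighted inner product. Therefore
$$\hat r_v(x)=\sum_ib_iY_i,\qquad b_i=v_ig_i\,g(x).$$

We must show that the small weights do not cancel the large factor $g(x)$. Fix $\delta>0$, and suppose that $\max v_i|g_i|\le e^{-3\delta H}$ along a subsequence. Then $|g_i|\le e^{-\delta H}$ whenever $t_i\le\delta H$. Using (5.1) for the remaining indices,
$$J(g)\le4\sum_{t_i>\delta H}t_i+2+o(1).$$
Apply (5.12) with $\psi(t)=\min(t,\delta-t)_+$. Since $1-\kappa\rho_*\ge1-\sqrt\kappa$, this gives $\sum_{t_i\le\delta H}t_i\ge cD$. Thus $J(g)\le\gamma_1^2D$ for some fixed $\gamma_1<\gamma$. Now (5.4), with radius $\gamma_1^2D$, contradicts (5.14). As $\delta$ is arbitrary,
$$\log\max_i|b_i|\ge\gamma\Gamma(x)-o(H).$$

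Likewise $\hat r(x)=\sum b_i^0Y_i$, where $b_i^0=g_i^0g^0(x)$ and $\sum(g_i^0)^2=1$. Here $J(g^0)\le2$. So (5.4), with an arbitrarily small multiple of $D$, gives $\max|b_i^0|\le e^{o(H)}$. Hence $b_*=\max_i|b_i-b_i^0|$ satisfies $\log b_*\ge\gamma\Gamma(x)-o(H)$.

Both $\hat r$ and $\hat r_v$ belong to $\hat C_D$, so $W(x)\ge|\sum(b_i-b_i^0)Y_i|$. Condition on the design and on all responses except the one with the largest coefficient. By (C3), the conditional probability that this sum is at most $b_*/n$ in absolute value is $O(1/n)$. Letting $\gamma\to1$ proves the pointwise assertion.

The uniform diameter equals $\sup_xW(x)$, and its lower bound follows as in Lemma 3.2. The $L_2$ diameter differs from it by a factor of at most $\sqrt{2N+1}=e^{o(H)}$. $\square$

**Proof of Theorem 3.1.** We begin with two bounds on $\ell$. Let $g\in\mathcal P_N$ and $\zeta_i=Y_i-g_i$. By (2.1) and (5.1),
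$$\ell(g)\ge2\sum\log(1+h_i\zeta_i)\quad\text{for all }h\in\mathcal P_N\text{ with }\min_i h_i\zeta_i>-1.\tag{5.15}$$
Let $h^*$ attain $\tilde Q=\max_{h\in\mathcal P_N}\{2\sum h_i\zeta_i-\sum h_i^2\zeta_i^2\}$, and put $a_i=h_i^*\zeta_i$. The normal equations give $\sum(1-a_i)\zeta_iP_N(X_i)=0$ and $\sum a_i=\sum a_i^2=\tilde Q$. If $\max|a_i|\le1/3$, weights proportional to $1-a_i$ are admissible for $\ell^\flat(g)$. Therefore
$$2\sum\log(1+a_i)\le\ell(g)\le\ell^\flat(g)\le2\sum\phi(1-a_i).\tag{5.16}$$
Both ends equal $\tilde Q\{1+O(\max|a_i|)\}$. Their difference is $-2\sum\{a_i^2+\log(1-a_i^2)\}\le2\sum a_i^4$.

We use the matrix Bernstein inequality (Tropp (2012)). For independent centered symmetric $d\times d$ matrices $B_i$ of norm at most $b$, it states that
$$P\Big(\Big\|\sum B_i\Big\|\ge t\Big)\le2d\exp\Big\{-\frac{t^2}{2\|\sum EB_i^2\|+2bt/3}\Big\}.$$
Put $\epsilon_n=(N\log n/n)^{1/2}$. For uniformly bounded functions $\eta$ of $(X,Y)$, it gives
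$$\Big\|\frac1n\sum\eta_iP_N(X_i)P_N'(X_i)-E\{\eta P_N(X)P_N'(X)\}\Big\|=O_p(\epsilon_n).\tag{5.17}$$

Let $\bar r=\sum_{j>N}\theta_j\cos\pi jx$. Then $\|\bar r\|_2=O(N^{-\beta})$ and $\|\bar r\|_\infty=O(N^{1/2-\beta})$. By (5.17), the least squares fit to the values $\bar r(X_i)$ has uniform norm $O_p(N^{1/2-\beta})$. The fit to the errors has uniform norm $O_p(\epsilon_n)$. To see this, apply Hoeffding's inequality given the design, on a grid of $O(N)$ points on which every member of $\mathcal P_N$ attains half its uniform norm.

Thus $\|\hat r-r\|_\infty=o_p(1)$. By (5.17) with $\eta=1$ and $\eta=\varepsilon^2$, with probability tending to one,
$$\max|e_i|\le B,\qquad\sum h_i^2\asymp\sum e_i^2h_i^2\asymp n\|h\|_2^2\quad\text{uniformly in }h\in\mathcal P_N,\tag{5.18}$$
for a constant $B$. Since $\|P_N(x)\|^2\asymp N$ uniformly in $x$, we obtain $\hat\nu(x)\asymp N/n$.

Suppose that $\ell(\hat r+g)\le D$. Apply (5.15) to $\hat r+g$, with $h=-g/\{2(\|g\|_\infty+B)^2\}$. Since $\sum e_ig_i=0$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
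$$\sum g_i^2\le2(\|g\|_\infty+B)^2D.$$
By (5.18), $\|g\|_\infty\le CH(\|g\|_\infty+B)$. For small $h_0$ it follows that
$$\|g\|_\infty\le CH,\qquad\sum g_i^2\le CD.\tag{5.19}$$

The quadratic form defining $\hat E_D$ is $Q(g)=\max_h\{2\sum h_ig_i-\sum e_i^2h_i^2\}$, and $Q(g)\asymp\sum g_i^2$. So (5.19) also holds when $Q(g)\le D$.

For any $g$ satisfying (5.19), take $\zeta_i=e_i-g_i$. Then $\sum h_i\zeta_i=-\sum h_ig_i$ and $\sum h_i^2\zeta_i^2=(1+O(H))\sum h_i^2e_i^2$. Consequently $\tilde Q=(1+O(H))Q(g)\le CD$, and $\max|a_i|\le CH$. Now (5.16) gives $\ell(\hat r+g)=(1+O(H))Q(g)$, which proves the inclusions.

The band of $\hat E_D$ has width $2\sqrt{D\hat\nu(x)}$, which gives the formula for $W$. The last assertion follows because $W(x)$ is nondecreasing in $D$. $\square$

**Proof of Theorem 4.1.** (i) Work on the event (5.18). Let $g=\hat r_v-\hat r$, where $v_i\ge1/2$ and $2\sum\phi(v_i)\le D$. The normal equations give $\sum v_ig_i^2=\sum(v_i-1)e_ig_i$. For $v\ge1/2$ we have $(v-1)^2/v\le4\phi(v)$. By the Cauchy–Schwarz inequality,
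$$\frac12\sum g_i^2\le\sum v_ig_i^2\le B^2\sum\frac{(v_i-1)^2}{v_i}\le2B^2D.$$
Both bounds follow from (5.18).

(ii) Let $\zeta=Y-r_N(X)$, so that $E\{\zeta P_N(X)\}=0$. The bounds on $\bar r$ give $\|r-r_N\|_\infty\to0$. Hence $\zeta$ is uniformly bounded, and the eigenvalues of $\Sigma=E\{\zeta^2P_N(X)P_N'(X)\}$ are bounded away from zero and infinity.

Let $\hat\Sigma$ be the sample version of $\Sigma$, and let $\bar\zeta=n^{-1}\sum\zeta_iP_N(X_i)$. The variable $n\bar\zeta'\Sigma^{-1}\bar\zeta$ has mean $N+1$ and variance $O(N+N^2/n)$. By (5.17),
$$\tilde Q=n\bar\zeta'\hat\Sigma^{-1}\bar\zeta=N(1+o_p(1)).$$

Write $h^*=P_N'\hat\Sigma^{-1}\bar\zeta=h^{(0)}+h^{(1)}$, where $h^{(0)}=P_N'\Sigma^{-1}\bar\zeta$. We have $\|h^{(0)}\|_2=O_p(\sqrt{N/n})$. Bernstein's inequality on the grid used above gives $\|h^{(0)}\|_\infty=O_p(\epsilon_n)$. By (5.17), $\|h^{(1)}\|_2=O_p(\epsilon_n\sqrt{N/n})$, so $\|h^{(1)}\|_\infty=O_p(\epsilon_nN/\sqrt n)=o_p(1)$.

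Therefore $\max|a_i|=o_p(1)$. On the event (5.18),
$$\sum a_i^4\le Cn\sum_{k=0,1}\|h^{(k)}\|_\infty^2\|h^{(k)}\|_2^2=O_p(N\epsilon_n^2)=o_p(\sqrt N).$$
Both assertions now follow from (5.16). $\square$
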